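# Learning Gaussian Graphical Models from a Trajectory of Unknown Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

No polynomial-time algorithm is known that learns every sparse Gaussian graphical model on $n$ variables from $O(\log n)$ independent samples. Shen, Wu, Majid and Moitra showed that a Glauber trajectory of logarithmic length does suffice, provided every update is visible. We show that neither the Glauber rule nor the visibility of updates is needed.

Consider any Markov chain in equilibrium with the model. It may be nonlinear, non-reversible and partly hidden. Suppose that each coordinate relaxes, given the others, within $\tau$ steps, and diffuses at most $B$ conditional standard deviations on that time scale. One polynomial-time algorithm, knowing nothing else about the chain, recovers a graph of degree $d$ and edge strength $\alpha$ from $\widetilde O(\tau B^2d^2/\alpha^2)\cdot\log n$ consecutive states. It also succeeds when an adversary overwrites an inverse-polynomial fraction, in $d$, $B$ and $1/\alpha$, of every coordinate's record. There is no dependence on the mixing time or the condition number, and the exponents of $\tau$ and $\alpha$ are optimal.

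The proof combines a self-normalized concentration inequality that needs only single-site relaxation with an analysis of the debiased Lasso on data centered within short time blocks.

## 1 Introduction

A Gaussian graphical model (GGM) is a distribution $\pi=\mathcal N(0,\Sigma)$ on $\mathbb R^n$, together with the graph formed by the nonzero off-diagonal entries of $\Theta=\Sigma^{-1}$. The graph records which variables enter each conditional law:

$$X_i\mid X_{-i}\sim\mathcal N\Big(-\sum_{j\ne i}\frac{\Theta_{ij}}{\Theta_{ii}}X_j,\ \frac1{\Theta_{ii}}\Big).\tag{1}$$

With degree $d$ and normalized edge strength $\alpha$, the graph is determined by $O(d\log n/\alpha^2)$ independent samples, but the known estimator takes time $n^{O(d)}$ [MVL20]. Efficient methods need further assumptions, because the variables may be almost collinear.

Shen, Wu, Majid and Moitra [SWMM26] avoided this obstacle by changing the data. They recover the graph in polynomial time from a Glauber trajectory of length $O(d^3\log n/\alpha^5)$, however slowly the chain mixes. Their test looks for updates in the order $i,i,j,i$ while all other neighbors stay still. It therefore needs the exact update rule and a clock fine enough to separate individual updates.

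A recording of a physical system usually provides neither. The model specifies an equilibrium, and many different dynamics share that equilibrium. This raises the following question.

> *Does the computational advantage of a trajectory come from the Glauber rule, or does it hold for every dynamics that explores the model by small moves?*

We show that it holds for every such dynamics, and that a single algorithm obtains it.

### 1.1 Results

**Definition 1.1 (Sparse GGM).** A GGM is *$d$-sparse* if its graph has maximum degree at most $d$, where $d\ge1$. It is *$(\alpha,d)$-sparse* if, in addition, $|\Theta_{ij}|\ge\alpha\sqrt{\Theta_{ii}\Theta_{jj}}$ on every edge.

Let $Y^{(t)}=(X^{(t)},H^{(t)})$, $1\le t\le m$, be a Markov chain, not necessarily time-homogeneous. We observe $X^{(t)}\in\mathbb R^n$. The optional component $H^{(t)}$ is hidden and lies in a standard Borel space. Write $Y_{-i}=(X_{-i},H)$.

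**Definition 1.2 (Local relaxation).** The chain is *in equilibrium* if, for all $i,t$, the law of $X_i^{(t)}$ given $Y_{-i}^{(t)}$ is (1). It is *$\tau$-relaxing*, where $\tau\ge1$, if for all $i$, all $t\ge2$ and all bounded measurable $\phi$,

$$\mathbb E\operatorname{Var}\big(\phi(Y^{(t)})\mid Y_{-i}^{(t)}\big)\le\tau\,\mathbb E\operatorname{Var}\big(\phi(Y^{(t)})\mid Y^{(t-1)}\big).\tag{2}$$

Condition (2) says that a step injects at least a $1/\tau$ fraction of the randomness of resampling one coordinate. A spectral gap would put the full variance on the left. The difference can be arbitrarily large: Glauber dynamics observed once per unit time has $\tau\le3/2$ for every $\Theta$.

**Definition 1.3 (Diffusive paths and corruption).** The path is *$B$-diffusive*, where $B\ge1$, if

$$\sqrt{\Theta_{jj}}\,\big|X_j^{(t)}-X_j^{(t')}\big|\le B\sqrt{1+|t-t'|/\tau}\qquad\text{for all }j,t,t'.$$

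A *$\rho$-corruption* changes at most $\rho m$ values of each coordinate. The changes may depend on the whole path.

Different coordinates may be corrupted at different times, so every observed state may contain errors. Throughout, $n\ge2$, $0<\delta\le1/2$ and $0<\varepsilon\le1$. The letters $C,c$ denote absolute constants, and $\widetilde O$ hides polylogarithmic factors. The algorithm is given the numerical parameters, but not the transition kernel.

**Theorem 1.4 (Structure learning).** *Suppose the chain is in equilibrium with an $(\alpha,d)$-sparse GGM, is $\tau$-relaxing, and is $B$-diffusive with probability $1-\delta$. Suppose*

$$m\ge\frac{C\tau B^2d^2\log^4(2dB/\alpha)}{\alpha^2}\log\frac n\delta,\qquad\rho\le\frac{c\,\alpha^2}{d^2B^4\log^4(2dB/\alpha)}.\tag{3}$$

*Then a polynomial-time algorithm recovers the graph from any $\rho$-corruption of the path, with probability $1-2\delta$.*

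This follows from an entrywise estimate that needs no lower bound on edge strengths.

**Theorem 1.5 (Parameter learning).** *Make the same assumptions on the chain, for a $d$-sparse GGM, and assume (3) with $\varepsilon$ in place of $\alpha$. With probability $1-2\delta$, the algorithm returns $\widehat\Theta$ such that*

$$|\widehat\Theta_{ij}-\Theta_{ij}|\le\varepsilon\sqrt{\Theta_{ii}\Theta_{jj}}\qquad\text{for all }i,j.$$

For reversible chains, diffusivity follows from a bound on a single step (Lemma 6.1). For general chains, such a bound suffices at a slightly worse rate.

**Theorem 1.6 (Bounded steps).** *In Theorem 1.5, replace diffusivity by the condition $\sqrt{\Theta_{jj}}\,|X_j^{(t+1)}-X_j^{(t)}|\le b$ for all $j,t$, where $b\ge1$. The conclusion holds with $B=Cb\tau\varepsilon^{-1/2}\log(2b\tau d/\varepsilon)$.*

Thus, for fixed $\tau,b,d,\alpha$, the graph is learnable in polynomial time from $O(\log n)$ states, with a constant fraction of each coordinate corrupted.

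The next theorem verifies the hypotheses for several families. We state it in units where $\Theta_{ii}=1$. A *single-site kernel with gap $\gamma\in(0,1]$* is a $\pi$-reversible kernel $P_j$ that changes only $x_j$ and satisfies

$$\langle\phi,(I-P_j)\phi\rangle_\pi\ge\gamma\,\mathbb E_\pi\operatorname{Var}(\phi\mid X_{-j}).$$

This is a condition on a one-dimensional sampler, such as a Metropolis step. An initial state is *$\kappa$-tempered*, where $\kappa\ge1$, if $\mathbb Ee^{u\cdot X(0)}\le2e^{\kappa u^\top\Sigma u/2}$ for all $u$. Examples are the origin, any point with $x^\top\Theta x\le\kappa$, and $\mathcal N(0,\kappa\Sigma)$.

**Theorem 1.7 (Specific dynamics).** *The algorithm recovers every $(\alpha,d)$-sparse graph with probability $1-\delta$ from each of the following. In (a)–(c) the process starts in equilibrium.*

- *(a) Unknown single-site kernels with gap $\gamma$, run on independent rate-one Poisson clocks and observed every $s$ time units, for total time $\widetilde O((s+1/\gamma)^2d^2/\alpha^2)$.*
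- *(b) A systematic scan, observed once per sweep, for $\widetilde O((d+1/\gamma)^3d^2/\alpha^3)$ sweeps. Here the kernels have gap $\gamma$, are positive semidefinite, and read only the updated site and its neighbors.*
- *(c) Kinetic Langevin dynamics with hidden velocities, observed at integer times, for time $\widetilde O(d^4/\alpha^2)$.*
- *(d) Glauber or overdamped Langevin dynamics from a $\kappa$-tempered start, observed every $s$ time units, for time $\widetilde O(\kappa^2(1+s)^2d^2/\alpha^2)$.*

Section 7 shows that $\Omega(\tau\log n/\alpha^2)$ states are necessary. It also shows that improving the exponent of $d$ would break the conjectured sample barrier for negatively spiked sparse PCA.

**Remark 1.8 (Limitations).** For fully observed Glauber dynamics, [SWMM26] allows every initial state and has a single factor of $\log n$. Part (d) has a better polynomial rate, but it restricts the start and loses logarithms. For unknown dynamics, some restriction on the start is unavoidable. We do not claim that the corruption rate is optimal.

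### 1.2 Related work

**GGMs from Glauber dynamics.** Tirukkonda, Rayas and Dasarathy [TRD25] introduced this problem, and [SWMM26] removed their regularity assumptions. Tirukkonda and Dasarathy [TD26] then reached the rate $\alpha^{-2}$ by searching over candidate neighborhoods. Their bound in the table hides logarithms of a conditioning parameter and of the initial energy.

| Result | Dynamics | Observed | Length | Polynomial time |
|---|---|---|---|---|
| [SWMM26] | Glauber, any start | every update | $O(d^3\log n/\alpha^5)$ | yes |
| [TD26] | Glauber, any start | every update | $\widetilde O(d^2/\alpha^2)$ | no |
| Theorem 1.4 | unknown, in equilibrium | corrupted snapshots | $\widetilde O(\tau B^2d^2/\alpha^2)$ | yes |

**Other dependent data.** Learning Ising models from dynamics began with [BGS17]. Gaitonde, Moitra and Mossel [GMM25] handle a class of reversible single-site chains when every flip is seen. Jayakumar et al. [JLMV24] learn discrete models from metastable samples, using the related principle that local conditionals can be correct without global mixing. Those models have bounded variables, so the conditioning obstacle does not arise. Sparse drift estimation [BIM10, GM19] assumes linear dynamics, and its bounds involve stability constants.

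**Ill-conditioned regression.** Walk-summable GGMs can be learned efficiently from independent samples [KKMM20]. Kelner, Koehler, Meka and Rohatgi [KKMR24] analyze a rescaled Lasso when the covariance is bounded apart from a low-rank part. Our inequality (8) has the same shape as their noise bound. Here the low-rank part comes from continuity in time, and the noise is correlated with the design.

## 2 Technical Overview

Normalize so that $\Theta_{ii}=1$, and let $\theta_i$ be the $i$th column of $\Theta$.

**Centering within blocks.** The Lasso pays for the marginal variances, which may be enormous. During $L$ steps, however, a coordinate moves only about $S=B\sqrt{L/\tau}$. We cut time into blocks of length $L$ and subtract the block means. The resulting empirical covariance $G$ has entries at most $S^2$.

**An approximate inverse.** The matrix $G$ is not close to $\Sigma$, and under unknown dynamics it need not concentrate at all. Centering also correlates the regression noise with the covariates, as in the fixed-effects bias of [Nic81]. As a result, $\Theta G-I$ can have entries of order one. We show that this error is confined to directions in which $G$ is large:

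$$|\theta_i^\top Gv-v_i|\lesssim\eta\sqrt{v^\top Gv}+\text{a small weighted }\ell_1\text{ term},\qquad\eta\approx\sqrt{\tau/L}.$$

This one inequality gives both the noise bound and the curvature that the Lasso needs.

**Concentration without mixing.** Under (2), time averages of general functions need not converge quickly. Averages of functions that are centered *given all coordinates but one* do. The residual $\theta_i\cdot X$, multiplied by any function of $X_{-i}$, has this form.

**Guessing the block means.** A block mean depends on other times, and its range depends on the condition number. We take a union bound over its value *modulo $4S$*. This is enough to reconstruct the centered data, and it costs only a logarithm per block.

**Debiasing.** The Lasso has prediction error $O(\eta)$. One Newton step for matrix inversion reduces the entrywise error to $O(\eta^2)$. So $L\approx\tau/\varepsilon$ suffices. We need about $d^2S^2\log n$ blocks, which gives (3).

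## 3 Preliminaries

### 3.1 Notation

The algorithm commutes with positive rescaling of the coordinates. We therefore assume $\Theta_{ii}=1$ in all proofs. Then $|\Theta_{ij}|\le1$ and $\|\theta_i\|_1\le2d$.

For time series $f,g\in\mathbb R^m$, put $\langle f,g\rangle=\frac1m\sum_tf_tg_t$ and $\|f\|^2=\langle f,f\rangle$. Let $\operatorname{avg}f$ be the mean of $f$. Let $X$ be the $m\times n$ matrix of uncorrupted states, and put $R_i=X\theta_i$. The map $\operatorname{clip}_M$ projects each entry onto $[-M,M]$.

### 3.2 Concentration from local relaxation

The next proof follows the operator method for Markov chains [Lez98]. The use of a local variance bound is familiar from hydrodynamic limits [KL99], and the exponent resembles Delyon's martingale inequality [Del09].

**Lemma 3.1.** *Let the chain be $\tau$-relaxing and fix $i$. At time $t$, write $\mathbb E_i$ for expectation given $Y_{-i}^{(t)}$. If $F_t=F_t(Y^{(t)})$ satisfies $\mathbb E_iF_t^2<\infty$ and $\mathbb E_iF_t=0$, then*

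$$\mathbb E\exp\Big(\sum_{t=1}^m\big[F_t-\tau F_t^2-\tau\,\mathbb E_iF_t^2\big]\Big)\le1.$$

*Proof.* Let $h_t$ be the exponential of the $t$th summand. It is bounded. Take $Y^{(0)}$ constant, so that (2) also holds at $t=1$. We claim that for bounded $\phi=\phi(Y^{(t)})$,

$$\mathbb E\big(\mathbb E[h_t\phi\mid Y^{(t-1)}]\big)^2\le\mathbb E\phi^2.\tag{4}$$

Put $\psi=h_t\phi$, $\bar\psi=\mathbb E_i\psi$ and $W=\mathbb E_i[\psi^2(F_t^2+\mathbb E_iF_t^2)]$. Since $F_t$ is conditionally centered, Cauchy–Schwarz gives

$$2\,\mathbb E_i[\psi^2F_t]=2\,\mathbb E_i[(\psi-\bar\psi)(\psi+\bar\psi)F_t]\le2\sqrt{2W\operatorname{Var}_i\psi}\le\tau^{-1}\operatorname{Var}_i\psi+2\tau W.$$

Equivalently, $2\,\mathbb E_i[\psi^2\log h_t]\le\tau^{-1}\operatorname{Var}_i\psi$. Using $h_t^{-2}\ge1-2\log h_t$ and then (2), we obtain

$$\mathbb E\phi^2\ge\mathbb E\psi^2-\tau^{-1}\mathbb E\operatorname{Var}_i\psi\ge\mathbb E\psi^2-\mathbb E\operatorname{Var}(\psi\mid Y^{(t-1)}).$$

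This is (4). Now set $\phi_m=1$ and $\phi_{t-1}=\mathbb E[h_t\phi_t\mid Y^{(t-1)}]$. By the Markov property and (4), $\mathbb E\prod_th_t=\phi_0\le1$. ∎

**Corollary 3.2.** *Fix $x,r>0$. Each of the following holds with probability at least $1-2e^{-x}$.*

- *(a) If $\mathbb E_iF_t=0$ and $|F_t|\le W$, then $|\operatorname{avg}F|\le3W\sqrt{\tau x/m}$.*
- *(b) Suppose $V_t=V_t(Y^{(t)})$ satisfies $\mathbb E_iV_t=0$ and $|V_t|\le M$, and $g_t$ is a fixed function of $Y_{-i}^{(t)}$. Then*

$$|\langle V,g\rangle|\le M\sqrt{2\tau x/m}\,\big(\|g\|^2/r+r\big).$$

*Proof.* Apply Lemma 3.1 and Markov's inequality to $\pm\lambda V_tg_t$. This gives $|\langle V,g\rangle|\le x/(\lambda m)+2\tau\lambda M^2\|g\|^2$. Choose $\lambda=(Mr)^{-1}\sqrt{x/(2\tau m)}$. Part (a) is the case $g\equiv1$, $r=1$. ∎

## 4 Reduction to a Bounded Covariance Matrix

Choose a large constant $C_0$ and then a small constant $c_0$. In this section and in Section 5.2, the constants in $O(\cdot)$ depend on neither. Set

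$$\eta=c_0\sqrt\varepsilon,\qquad\Lambda=\log(dB/\eta),\qquad L=\lceil C_0\tau\Lambda^2/\eta^2\rceil,\qquad S=B\sqrt{2L/\tau},$$

$$\mu=\frac{\eta}{dS},\qquad k=\lceil d^2S^2\rceil,\qquad M=6\sqrt\Lambda,\qquad\ell=\log(n/\delta).$$

Assume $m=KL$ with $K\ge k\ell$. Since $\Lambda/\eta\le S\le2\sqrt{C_0}B\Lambda/\eta$, we have

$$S\ge1/\eta,\qquad M\mu\le6\eta^2,\qquad k\le\mu^{-2}\le e^{8\Lambda},\qquad\frac{\tau\ell}m\le\frac{\mu^2}{C_0\Lambda^2}.\tag{5}$$

Divide time into $K$ consecutive blocks of length $L$. Let $\Pi$ be the orthogonal projection onto series that are constant on blocks. Define

$$D=(I-\Pi)X,\qquad G^*=D^\top D/m.$$

To cover Theorem 1.7(d), we weaken the equilibrium assumption. We assume only that the chain is $\tau$-relaxing, and that there are functions $U_i^{(t)}$ of $Y^{(t)}$ that are standard Gaussian and independent of $Y_{-i}^{(t)}$. Call the path *regular* if

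$$\text{each column of }X\text{ varies by at most }S\text{ within each block, and }\max_i\|U_i-R_i\|\le\mu.\tag{6}$$

In equilibrium we take $U_i=R_i$, and then every $B$-diffusive path is regular.

For a positive semidefinite matrix $G$, write $\|v\|_G^2=v^\top Gv$, $\omega_j=\sqrt{G_{jj}}$ and $|v|_\omega=\sum_j\omega_j|v_j|$.

**Theorem 4.1.** *There is an absolute constant $A$ for which the following holds with probability $1-\delta$. If the path is regular, then every $G\succeq0$ with $\max_{ij}|G_{ij}-G^*_{ij}|\le(dS)^{-2}$ satisfies, for all $i,j$ and $v\in\mathbb R^n$,*

$$|\theta_i^\top G\theta_j-\Theta_{ij}|\le A\eta^2,\tag{7}$$

$$|\theta_i^\top Gv-v_i|\le A\big(\eta\|v\|_G+\mu|v|_\omega\big),\tag{8}$$

$$\|v\|_\infty\le3\|v\|_G+A\mu|v|_\omega,\qquad\tfrac14\le\omega_j\le2S.\tag{9}$$

Section 4.1 replaces the residuals by bounded variables. Section 4.2 bounds their correlation with the centered data. Section 4.3 combines the two.

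### 4.1 Properties of the residuals

Let $V_i=\operatorname{clip}_MU_i$. By symmetry, $\mathbb E_iV_i^{(t)}=0$.

**Lemma 4.2.** *With probability $1-\delta/2$, if the path is regular, then for all $i,j$:*

1. *$\|\Pi V_i\|\le\eta$.*
2. *$\langle V_i,V_j\rangle=\Theta_{ij}+O(\eta^2)$.*
3. *$D\theta_i=(I-\Pi)(V_i+f_i)$ for some $f_i$ with $\|f_i\|\le6\eta$ and $\operatorname{avg}|f_i|\le2\mu$.*

*Proof.* *Part 1.* Take a $\frac12$-net, of size at most $5^K$, of the unit sphere in the range of $\Pi$. Apply Corollary 3.2(b) to each of its elements, with $r=1$ and $x=2K+5\ell\le7K$. This gives $\|\Pi V_i\|=O(M\sqrt{\tau/L})\le\eta$.

*Large values are rare.* Let $I_t$ indicate the event $|U_i^{(t)}|>M-1$. Its probability $p$ is at most $2e^{-25\Lambda/2}\le\mu^2$. In Lemma 3.1 take $F_t=(I_t-p)/(2\tau)$. Each summand in the exponent is then at least $(I_t-4p)/(4\tau)$. So, except with probability $e^{-5\ell}$,

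$$\operatorname{avg}I\le4p+20\tau\ell/m\le5\mu^2.\tag{10}$$

*Part 2.* For $j\ne i$, the $i$th entry of $\theta_j-\Theta_{ij}\theta_i$ is zero. Hence $g=\operatorname{clip}_{2M}(R_j-\Theta_{ij}R_i)$ is, at each time, a function of $X_{-i}$. Corollary 3.2(a) with $x=5\ell$, together with (5), gives

$$|\langle V_i,g\rangle|\le\mu,\qquad\big|\|V_i\|^2-\mathbb E(V_i^{(1)})^2\big|\le\mu.$$

Also $0\le1-\mathbb E(V_i^{(1)})^2\le\sqrt{3p}\le2\mu$. This settles the case $j=i$.

At times when $|U_i|,|U_j|\le M$, the series $g$ differs from $V_j-\Theta_{ij}V_i$ by at most $|R_i-U_i|+|R_j-U_j|$. At other times it differs by at most $4M$. By (6) and (10), the average absolute difference is $O(\mu)$. Therefore $\langle V_i,V_j\rangle=\Theta_{ij}+O(M\mu)$, and $M\mu=O(\eta^2)$.

*Part 3.* Let $T=R_i-\operatorname{clip}_MR_i$. A nonzero entry requires $|U_i|>M-1$ or $|R_i-U_i|>1$. Thus at most $6\mu^2m$ entries of $T$ are nonzero.

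Within a block, $T$ varies by at most $2dS$. On each block where $T$ has no zero entry, subtract its first value. The resulting series $T^\circ$ is bounded by $2dS$, has at most $6\mu^2m$ nonzero entries, and satisfies $(I-\Pi)T^\circ=(I-\Pi)T$. In particular, $\|T^\circ\|\le5\eta$ and $\operatorname{avg}|T^\circ|\le12\eta\mu\le\mu$. Take $f_i=T^\circ+\operatorname{clip}_MR_i-V_i$, and note that $\|\operatorname{clip}_MR_i-V_i\|\le\mu$.

The total failure probability is at most $5n^2e^{-5\ell}\le\delta/2$. ∎

### 4.2 Correlation with the centered data

**Lemma 4.3.** *With probability $1-\delta/2$, if the path is regular, then for every $i$ and every $k$-sparse $v$ with $v_i=0$,*

$$|\langle V_i,Dv\rangle|\le\eta\|Dv\|+\mu\|v\|_1.$$

*Proof.* Let $h=\mu^5$, and let $\operatorname{saw}(z)$ be the representative of $z$ modulo $4S$ in $[-2S,2S)$. Write $b(t)$ for the block containing $t$. Consider all series of the form

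$$g_t=\operatorname{saw}\big(\bar v\cdot X^{(t)}-a_{b(t)}\big).$$

Here $\bar v\in(h\mathbb Z\cap[-1,1])^n$ is $k$-sparse with $\bar v_i=0$, and $a_1,\dots,a_K\in h\mathbb Z\cap[0,4S)$. For fixed parameters, $g_t$ is a function of $X_{-i}^{(t)}$.

Apply Corollary 3.2(b) to every $i$, every such $g$, and every $r\in\{\mu,2\mu,\dots,\lceil2S/\mu\rceil\mu\}$. By (5) and $K\ge k\ell$, the number of choices is at most

$$n\,(3n/h)^k(5S/h)^K(3S/\mu)=e^{O(K\Lambda)}.$$

A suitable $x=O(K\Lambda)$ therefore makes the total failure probability at most $\delta/2$. Choosing $r\in[\|g\|,\|g\|+\mu]$, we get, simultaneously for all these series,

$$|\langle V_i,g\rangle|\le O\big(\Lambda\sqrt{\tau/L}\big)(\|g\|+\mu)\le\eta(\|g\|+\mu).$$

Now take $v$ as in the statement, scaled so that $\|v\|_1=1$. Round its entries toward zero to obtain $\bar v$. For each block, reduce the block mean of $X\bar v$ modulo $4S$ and round it down to obtain $a_b$.

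Every entry of $D\bar v$ is at most $S$ in absolute value. So the corresponding $g$ equals $D\bar v$ up to an entrywise error $h$, and equals $Dv$ up to an entrywise error $h+khS\le2\mu^2$. Hence

$$|\langle V_i,Dv\rangle|\le\eta(\|Dv\|+2\mu)+2M\mu^2\le\eta\|Dv\|+\mu.\qquad∎$$

We remove the sparsity restriction by Maurey's sampling argument, as in [Oli16].

**Corollary 4.4.** *On the same event, suppose the path is regular and $w_j\ge\max(1,\|De_j\|)$ for all $j$. Then every $v$ with $v_i=0$ satisfies*

$$|\langle V_i,Dv\rangle|\le\eta\|Dv\|+2\mu\sum_jw_j|v_j|.$$

*Proof.* Let $W=\sum_jw_j|v_j|$, which we may assume is positive. Draw the vector $\operatorname{sign}(v_j)We_j/w_j$ with probability $w_j|v_j|/W$. Let $v'$ be the average of $k$ independent draws. Then $v'$ is $k$-sparse, $v_i'=0$, and

$$\mathbb Ev'=v,\qquad\mathbb E\|v'\|_1\le W,\qquad\mathbb E\|Dv'\|^2\le\|Dv\|^2+W^2/k.$$

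Average Lemma 4.3 over $v'$, and use $\eta/\sqrt k\le\mu$. ∎

### 4.3 Putting the reduction together

*Proof of Theorem 4.1.* Work on the events of Lemmas 4.2 and 4.3, and put $\zeta=(dS)^{-2}$. By (5), we have $d^2\zeta\le\eta^2$, $d\zeta\le\mu$ and $\eta\sqrt\zeta=\mu$.

Expand $\langle D\theta_i,D\theta_j\rangle$ using part 3 of Lemma 4.2. The entries of $(I-\Pi)V_i$ are bounded by $2M$, so

$$\theta_i^\top G^*\theta_j=\langle V_i,V_j\rangle-\langle\Pi V_i,\Pi V_j\rangle+O(M\mu+\eta^2)=\Theta_{ij}+O(\eta^2).$$

Replacing $G^*$ by $G$ costs at most $4d^2\zeta$. This proves (7), and in particular $\|\theta_i\|_G\le2$.

Next, $\omega_j^2\le S^2+\zeta$ gives $\omega_j\le2S$. The weights $w_j=\omega_j+1$ are admissible in Corollary 4.4. Write $|v|_w=\sum_jw_j|v_j|$, and note that $\mu|\theta_i|_w\le6\eta$.

Suppose first that $v_i=0$. We have $\theta_i^\top G^*v=\langle V_i+f_i,Dv\rangle$ and $\|Dv\|\le\|v\|_G+\sqrt\zeta\|v\|_1$. Therefore

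$$|\theta_i^\top Gv|\le7\eta\|Dv\|+2\mu|v|_w+2d\zeta\|v\|_1\le7\eta\|v\|_G+11\mu|v|_w.$$

For general $v$, define $\Psi_i(v)=\theta_i^\top Gv-v_i$. Apply the last bound to $v-v_i\theta_i$ and use (7). This gives

$$|\Psi_i(v)|\le7\eta\|v\|_G+11\mu|v|_w+O(\eta)|v_i|.$$

By Cauchy–Schwarz, $|v_i|\le2\|v\|_G+|\Psi_i(v)|$. Since $\eta$ is small, the last term can be absorbed, and we obtain

$$|\Psi_i(v)|=O(\eta\|v\|_G+\mu|v|_w),\qquad\|v\|_\infty\le3\|v\|_G+O(\mu)|v|_w.$$

Taking $v=e_j$ yields $1\le3\omega_j+O(\eta)$, so $\omega_j\ge1/4$. Hence $|v|_w\le5|v|_\omega$, which proves (8) and (9). ∎

## 5 Main Algorithm

Put $\rho_0=1/(36d^2S^4)$ and $\lambda=8A\mu$.

**Algorithm 1.**

1. In each observed column, subtract from every block its median. Call the resulting column $W_j$.
2. Let $\Gamma_j$ be the $(\lfloor3\rho_0m\rfloor+1)$th largest absolute entry of $W_j$. Set $Z_j=(I-\Pi)\operatorname{clip}_{\Gamma_j}W_j$ and $G_{ij}=\langle Z_i,Z_j\rangle$.
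3. For each $i$, minimize $\|u\|_G+\lambda|u|_\omega$ subject to $u_i=1$, to within a factor $1+\eta^2$. Call the solution $\hat u^{(i)}$.
4. Let $\widetilde\Theta$ have columns $\hat u^{(i)}/\|\hat u^{(i)}\|_G^2$. Return $\widehat\Theta=\widetilde\Theta+\widetilde\Theta^\top-\widetilde\Theta^\top G\widetilde\Theta$.

Step 3 is neighborhood selection [MB06] with the square-root Lasso [BCW11]. Step 4 is the debiasing formula of [JvdG17].

**Theorem 5.1.** *In the setting of Section 4, the following holds with probability $1-\delta$. If the path is regular, then on every $\rho_0$-corruption of it, Algorithm 1 returns $\widehat\Theta$ with $\max_{ij}|\widehat\Theta_{ij}-\Theta_{ij}|\le\varepsilon$.*

### 5.1 Removing the corruption

**Lemma 5.2.** *If the path is regular, then $\max_{ij}|G_{ij}-G^*_{ij}|\le(dS)^{-2}$.*

*Proof.* Fix a column $j$. Call a block bad if at least half of its entries were changed. Bad blocks contain at most $2\rho_0m$ entries in total. On a good block, the observed median lies in the range of the true values.

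Define $W_j^*$ to be the true column minus the observed median on good blocks, and $De_j$ on bad blocks. Then $W_j^*$ is bounded by $S$ and $(I-\Pi)W_j^*=De_j$. Moreover, $W_j=W_j^*$ outside at most $3\rho_0m$ entries, so $\Gamma_j\le S$.

Clipping changes at most $3\rho_0m$ entries. Thus $E_j=\operatorname{clip}_{\Gamma_j}W_j-W_j^*$ has at most $6\rho_0m$ nonzero entries, each of size at most $2S$. The entries of $Z_j$ are bounded by $2S$. Consequently,

$$|G_{ij}-G_{ij}^*|=|\langle E_i,Z_j\rangle+\langle De_i,E_j\rangle|\le36\rho_0S^2=(dS)^{-2}.\qquad∎$$

### 5.2 Recovering the precision matrix

*Proof of Theorem 5.1.* By Theorem 4.1 and Lemma 5.2, we may assume (7)–(9). Fix $i$ and let $v=\hat u^{(i)}-\theta_i$, so that $v_i=0$. Put

$$\sigma=\|\theta_i\|_G,\qquad\hat\sigma=\|\hat u^{(i)}\|_G,\qquad r=\|v\|_G,\qquad a=\sum_{j\sim i}\omega_j|v_j|.$$

The objective at $\theta_i$ is $1+O(\eta)$, and $\sigma=1+O(\eta^2)$. Hence $\frac12\le\hat\sigma+\sigma\le3$. Near-optimality and the triangle inequality give

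$$\hat\sigma-\sigma\le\lambda(2a-|v|_\omega)+2\eta^2.$$

Multiplying by $\hat\sigma+\sigma$, we get

$$\hat\sigma^2-\sigma^2\le48A\mu a-4A\mu|v|_\omega+6\eta^2.$$

On the other hand, (8) gives

$$\hat\sigma^2-\sigma^2=r^2+2\theta_i^\top Gv\ge r^2-2A\eta r-2A\mu|v|_\omega.$$

By (9), $\mu a\le2\eta\|v\|_\infty\le2\eta(3r+A\mu|v|_\omega)$. For small $\eta$, these three bounds combine to

$$r^2+A\mu|v|_\omega\le O(\eta)r+6\eta^2.$$

Thus $r=O(\eta)$ and $\mu|v|_\omega=O(\eta^2)$. By (7) and (8), it follows that $\hat\sigma^2=1+O(\eta^2)$.

The $i$th column of $\widetilde\Theta-\Theta$ is $\Delta_i=\hat\sigma^{-2}v+(\hat\sigma^{-2}-1)\theta_i$. So $\|\Delta_i\|_G=O(\eta)$ and $\mu|\Delta_i|_\omega=O(\eta^2)$. Expanding Step 4 gives

$$\widehat\Theta_{ij}-\Theta_{ij}=(\Theta_{ij}-\theta_i^\top G\theta_j)-\Psi_i(\Delta_j)-\Psi_j(\Delta_i)-\Delta_i^\top G\Delta_j.$$

Every term is $O(\eta^2)$, by (7), (8) and Cauchy–Schwarz. The sum is at most $\varepsilon$ when $c_0$ is small. ∎

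### 5.3 Proofs of the main theorems

*Proof of Theorem 1.5.* Discard fewer than $L$ states so that $L$ divides $m$. This at most doubles the corruption rate. Up to absolute constants,

$$\Lambda\asymp\log(2dB/\varepsilon),\qquad kL\asymp\tau B^2d^2\Lambda^4/\varepsilon^2,\qquad\rho_0\asymp\varepsilon^2/(d^2B^4\Lambda^4).$$

So Theorem 5.1 applies with $U_i=R_i$.

Step 3 consists of $n$ second-order cone programs. After rescaling $G$ to unit diagonal, their data and minimizers are polynomially bounded, and inverse-polynomial accuracy suffices. The running time is therefore polynomial. ∎

*Proof of Theorem 1.4.* Take $\varepsilon=\alpha/4$. The ratio $|\widehat\Theta_{ij}|/(\widehat\Theta_{ii}\widehat\Theta_{jj})^{1/2}$ is at most $\alpha/3$ on non-edges and at least $3\alpha/5$ on edges. Threshold it at $\alpha/2$. ∎

*Proof of Theorem 1.6.* A column varies by at most $bL$ within a block. For the stated $B$ with $C$ large, we have $b^2\tau L\le2B^2$, which means $bL\le S$. The path is therefore regular, and the preceding proof applies. ∎

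## 6 Learning from Specific Dynamics

We prove parts (a)–(c) of Theorem 1.7 here and part (d) in Appendix A. In Section 6.1, operators act on $L^2(\pi)$, and $Q_i$ is the orthogonal projection $\phi\mapsto\phi-\mathbb E_\pi[\phi\mid X_{-i}]$.

### 6.1 Single-site dynamics

The next lemma is the forward–backward martingale argument of [NPSS06].

**Lemma 6.1.** *Let $(Y^{(t)})$ be a stationary reversible chain and let $p\ge2$. If $\|f(Y^{(1)})-f(Y^{(0)})\|_{L^p}\le b$, then $\|f(Y^{(q)})-f(Y^{(0)})\|_{L^p}\le3b\sqrt{pq}$.*

*Proof.* Let $h(y)$ be the expected one-step change of $f$ from $y$, so that $\|h\|_{L^p}\le b$. Decomposing the path forwards and backwards and subtracting gives

$$2\big(f(Y^{(q)})-f(Y^{(0)})\big)=\mathcal M-\mathcal M'+h(Y^{(0)})-h(Y^{(q)}).$$

Each of $\mathcal M,\mathcal M'$ is a sum of $q$ martingale differences of $L^p$ norm at most $2b$. Now use the inequality $\|\sum\xi_t\|_{L^p}^2\le(p-1)\sum\|\xi_t\|_{L^p}^2$ for martingale differences [Rio09]. ∎

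*Proof of Theorem 1.7(a).* The negative generator is $\mathcal L=\sum_j(I-P_j)\succeq\gamma Q_i$. Since $e^{-z}\le(1+z)^{-1}$ for $z\ge0$, and inversion reverses the operator order,

$$I-e^{-2s\mathcal L}\succeq I-(I+2s\gamma Q_i)^{-1}=\Big(1+\frac1{2\gamma s}\Big)^{-1}Q_i.$$

The quadratic forms of $I-e^{-2s\mathcal L}$ and $Q_i$ are the two expected variances in (2). Thus we may take $\tau=1+1/(2\gamma s)$.

Given the clocks, the state has law $\pi$ before and after every update. A jump of $X_j$ equals the jump of $\theta_j\cdot X$, so it is a difference of two standard Gaussians. The displacement in time at most one therefore has $L^p$ norm at most $2\sqrt p\,\|\mathrm{Poisson}(1)\|_{L^p}=O(p^{3/2})$.

Lemma 6.1, applied at spacing $u/\lceil u\rceil$, bounds the $L^p$ norm of the displacement in time $u$ by $O(p^2\sqrt{1+u})$. Take $p=2\log(nm/\delta)$ and apply Markov's inequality with a union bound. With probability $1-\delta$, the path is $B$-diffusive for $B^2=\widetilde O(1+s\tau)$. Theorem 1.4 gives the stated bound on the total time $sm$. ∎

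*Proof of Theorem 1.7(b).* Fix $i$. Let $\phi_n=\phi$ and $\phi_{j-1}=P_j\phi_j$. Put

$$\Delta_j=\|\phi_j\|_\pi^2-\|\phi_{j-1}\|_\pi^2,\qquad q_j=\|Q_i\phi_j\|_\pi.$$

We use $0\preceq P_j\preceq I$ in three cases.

- For $j=i$, the gap gives $q_i^2\le\Delta_i/\gamma$.
- If $j\sim i$, then $q_j\le q_{j-1}+\|(I-P_j)\phi_j\|_\pi\le q_{j-1}+\sqrt{\Delta_j}$. Hence $q_j^2\le(1+1/d)q_{j-1}^2+(1+d)\Delta_j$.
- Otherwise $P_j$ commutes with $Q_i$, and $q_j^2\le q_{j-1}^2+\Delta_j$.

Chaining from $i$ to $n$ gives $q_n^2\le3(d+1/\gamma)\sum_j\Delta_j$. This is (2) with $\tau=3(d+1/\gamma)$.

Each coordinate jumps once per sweep, by a difference of two standard Gaussians. So Theorem 1.6 applies with $b=O(\sqrt{\log(nm/\delta)})$. For Metropolis steps with bounded proposals, it applies with $b=O(1)$. ∎

### 6.2 Gaussian dynamics

For Gaussian chains, local relaxation reduces to a control problem. Suppose the innovation in one step is $J\xi$, where $J$ is linear and $\xi$ is standard Gaussian noise. Say that $e_i$ is *reachable at cost $\tau$* if $Jz=e_i$ for some $z$ with $\|z\|_2^2\le\tau$. By Cauchy–Schwarz, the innovation covariance then dominates $e_ie_i^\top/\tau$.

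**Lemma 6.2.** *Suppose $(Y^{(t-1)},Y^{(t)})$ is Gaussian, $\operatorname{Var}(X_i^{(t)}\mid Y_{-i}^{(t)})\le1$, and $e_i$ is reachable at cost $\tau$. Then (2) holds for this $i$ and $t$.*

*Proof.* On an extended probability space, write $Y^{(t)}=Y'+Ze_i$. Here $Y'$ is Gaussian, and $Z\sim\mathcal N(0,1/\tau)$ is independent of $(Y',Y^{(t-1)})$. Then

$$\mathbb E\operatorname{Var}(\phi\mid Y^{(t-1)})\ge\mathbb E\operatorname{Var}(\phi\mid Y^{(t-1)},Y')=\mathbb E\operatorname{Var}(\phi\mid Y').$$

Given $Y_{-i}^{(t)}=Y_{-i}'$, the pair $(Y_i',X_i^{(t)})$ is Gaussian with squared correlation at most $1-1/\tau$. Gebelein's inequality [Geb41] states that for a Gaussian pair $(a,b)$ with correlation $r$, one has $\operatorname{Var}\mathbb E[f(b)\mid a]\le r^2\operatorname{Var}f(b)$. Hence the last expression is at least $\tau^{-1}\mathbb E\operatorname{Var}(\phi\mid Y_{-i}^{(t)})$. ∎

*Proof of Theorem 1.7(c).* The dynamics is

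$$dX=H\,du,\qquad dH=-(\Theta X+H)\,du+\sqrt2\,dW,$$

with equilibrium $\pi\otimes\mathcal N(0,I)$. The path $x(u)=(3u^2-2u^3)e_i$ leads from $(0,0)$ to $(e_i,0)$ in unit time. Its cost is $\frac12\int_0^1\|x''+x'+\Theta x\|_2^2\,du=O(d)$. Lemma 6.2 gives $\tau=O(d)$.

In an eigendirection of $\Theta$ with eigenvalue $\nu$, the velocity has spectral density $2y^2/((\nu-y^2)^2+y^2)\le2$ at frequency $y$. So each coordinate's displacement in time $u$ is Gaussian with variance at most $2u$. Apply Theorem 1.4 with $B^2=O(\tau\log(nm/\delta))$. ∎

## 7 Lower Bounds

The following adapts the standard Fano argument of [WWR10, SWMM26].

**Theorem 7.1.** *Let $n\ge64$, $\alpha\le1/2$ and $\tau\ge1$. There is a family of $(\alpha,1)$-sparse GGMs with $\tau$-relaxing equilibrium chains on which no estimator has average success probability above $1/2$ when $m\le\tau\log n/(8\alpha^2)$. The paths are $O(\sqrt{\log(nm/\delta)})$-diffusive with probability $1-\delta$.*

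*Proof.* For $1\le q\le\lfloor n/2\rfloor$, let $\Theta^{(q)}$ be the identity with one added edge of weight $\alpha$ between $2q-1$ and $2q$. At each step, draw a fresh sample with probability $1/\tau$, and otherwise stay put. Conditioning on this coin proves (2). All marginal variances are at most $4/3$, which gives diffusivity.

One sample has KL divergence $\alpha^2/(1-\alpha^2)+\frac12\log(1-\alpha^2)\le\alpha^2$ from $\mathcal N(0,I)$. The expected number of distinct samples is at most $1+m/\tau$. By Fano's inequality, the success probability is at most

$$\frac{(1+m/\tau)\alpha^2+\log2}{\log\lfloor n/2\rfloor}\le\frac12.\qquad∎$$

**The degree.** Let $w$ have $q\ge2$ nonzero entries, each $\pm q^{-1/2}$, and let $\Sigma=I-(1-1/q)ww^\top$. Then $\Theta=I+(q-1)ww^\top$ is $(1/3,q-1)$-sparse, and $\Theta_{jj}\Sigma_{jj}\le2$. Independent samples form a chain with $\tau=1$ and $B=\widetilde O(1)$.

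Replacing $d^2$ by $d^{2-a}$ in Theorem 1.4, for any $a>0$, would therefore distinguish this model from $\mathcal N(0,I)$ in polynomial time with $\widetilde O(q^{2-a})$ samples. This is negatively spiked sparse PCA, for which [KKMR24] gives low-degree evidence of a quadratic barrier. That barrier remains a conjecture.

**The size of the moves.** Independent samples from any GGM have $\tau=1$. Removing $B$ from Theorem 1.4 would thus solve the general problem for independent samples.

**The start.** Changing a kernel on a countable set does not affect its equilibrium process. Yet it can force the chain started in that set to follow a sequence unrelated to $\Theta$. So no hypothesis on the equilibrium process can cover all starts. A start with density at most $W$ relative to equilibrium only multiplies our failure probabilities by $W$.

## References

[BCW11] A. Belloni, V. Chernozhukov, L. Wang. Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika*, 2011.

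[BGS17] G. Bresler, D. Gamarnik, D. Shah. Learning graphical models from the Glauber dynamics. *IEEE Trans. Inf. Theory*, 2017.

[BIM10] J. Bento, M. Ibrahimi, A. Montanari. Learning networks of stochastic differential equations. *NeurIPS*, 2010.

[Del09] B. Delyon. Exponential inequalities for sums of weakly dependent variables. *Electron. J. Probab.*, 2009.

[Geb41] H. Gebelein. Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *ZAMM*, 1941.

[GM19] S. Gaïffas, G. Matulewicz. Sparse inference of the drift of a high-dimensional Ornstein–Uhlenbeck process. *J. Multivariate Anal.*, 2019.

[GMM25] J. Gaitonde, A. Moitra, E. Mossel. Better models and algorithms for learning Ising models from dynamics. arXiv:2507.15173.

[JLMV24] A. Jayakumar, A. Lokhov, S. Misra, M. Vuffray. Discrete distributions are learnable from metastable samples. arXiv:2410.13800.

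[JvdG17] J. Janková, S. van de Geer. Honest confidence regions and optimality in high-dimensional precision matrix estimation. *TEST*, 2017.

[KKMM20] J. Kelner, F. Koehler, R. Meka, A. Moitra. Learning some popular Gaussian graphical models without condition number bounds. *NeurIPS*, 2020.

[KKMR24] J. Kelner, F. Koehler, R. Meka, D. Rohatgi. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.

[KL99] C. Kipnis, C. Landim. *Scaling Limits of Interacting Particle Systems*. Springer, 1999.

[Lez98] P. Lezaud. Chernoff-type bound for finite Markov chains. *Ann. Appl. Probab.*, 1998.

[MB06] N. Meinshausen, P. Bühlmann. High-dimensional graphs and variable selection with the Lasso. *Ann. Statist.*, 2006.

[MVL20] S. Misra, M. Vuffray, A. Lokhov. Information theoretic optimal learning of Gaussian graphical models. *COLT*, 2020.

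[Nic81] S. Nickell. Biases in dynamic models with fixed effects. *Econometrica*, 1981.

[NPSS06] A. Naor, Y. Peres, O. Schramm, S. Sheffield. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Math. J.*, 2006.

[Oli16] R. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields*, 2016.

[Rio09] E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.*, 2009.

[SWMM26] E. Shen, T. Wu, M. Majid, A. Moitra. Learning Gaussian graphical models from a Glauber trajectory without mixing. arXiv:2606.31230.

[TD26] V. Tirukkonda, G. Dasarathy. Mixing-free and signal-optimal learning of Gaussian graphical models from Glauber dynamics. arXiv:2607.18559.

[TRD25] V. Tirukkonda, A. Rayas, G. Dasarathy. Structure learning in Gaussian graphical models from Glauber dynamics. *ISIT*, 2025.

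[WWR10] W. Wang, M. Wainwright, K. Ramchandran. Information-theoretic bounds on model selection for Gaussian Markov random fields. *ISIT*, 2010.

## A Starting Away from Equilibrium

We prove Theorem 1.7(d). Let $T$ be the total time, let $\ell'=\log(nT/\delta)$, and let $C_1$ be a large constant. Call an event *likely* if it fails with probability $O(e^{-10\ell'})$.

Given its clocks, Glauber dynamics is a linear Gaussian system. The noise used at an update of $j$ equals $(\Theta x)_j$, evaluated just after the update.

**Lemma A.1.** *Fix $i$ and a time interval of length $u\in[C_1\ell',T]$. It is likely over the Glauber clocks that $e_i$ is reachable in this interval at cost $1+O(\ell'^4/u)$.*

*Proof.* An update of $j$ changes $x^\top\Theta x$ by the new value of $(\Theta x)_j^2$ minus the old value. So a path from $0$ to $e_i$ costs exactly $1$ more than its time reversal. The reversed clocks have the same law. It therefore suffices to steer $e_i$ to $0$ at cost $O(\ell'^4/u)$.

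Put $\beta=C_1\ell'/u\le1$ and $\Theta_\beta=(\Theta+\beta I)/(1+\beta)$. When clock $j$ rings, act as follows.

- In the first half of the interval, subtract $r=(\Theta_\beta x)_j$ from $x_j$. This costs $\beta^2(x_j-r)^2$.
- In the second half, set $x_j=0$.

It is likely that each half has at most $nu$ rings and that every clock rings in the second half. The path then ends at $0$.

*Cost of the second half.* During the first half, $\Phi=x^\top\Theta_\beta x$ starts at $1$ and drops by $r^2$ at each ring. Hence $\sum r^2\le1$. Since $\Theta_\beta\succeq(\beta/2)I$, the derivative of $\mathbb E\Phi$ in time is $-\mathbb E\|\Theta_\beta x\|_2^2\le-(\beta/2)\mathbb E\Phi$.

At the midpoint, $\mathbb E\|x\|_2^2\le(2/\beta)e^{-\beta u/4}$. So it is likely that $\|x\|_2^2\le e^{-10\ell'}$ there. The norm cannot increase afterwards, and each later ring costs at most $n\|x\|_2^2$. The total is at most $1/u$.

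*Cost of the first half.* Let $F=(\|x\|_2^2+\Phi)^{1/2}$, and read $0/0$ as $0$. A ring of $j$ changes $F^2$ by $-2x_jr$. By concavity, $F$ increases by at most $z=-x_jr/F$. We have $|z|\le|r|\le1$, and the mean of $z$ over a uniform $j$ is $-\Phi/(nF)\le0$.

Thus $\prod(1+z/2)$ is a nonnegative supermartingale. Its logarithm is at least $\frac12\sum z-\frac14$. By the maximal inequality, it is likely that $\|x\|_2\le F=O(\ell')$ throughout.

At each ring, $x_j^2/\|x\|_2^2$ lies in $[0,1]$ and has conditional mean at most $1/n$. Its sum over $nu$ rings is at most $3u$, except with probability $e^{-u}$. The cost of the first half is therefore at most

$$2\beta^2\sum(x_j^2+r^2)=O(\beta^2\ell'^2u)=O(\ell'^4/u).\qquad∎$$

For the Langevin dynamics $dX=-\Theta X\,du+\sqrt2\,dW$, the inverse innovation covariance is $\Theta(I-e^{-2u\Theta})^{-1}\preceq\Theta+I/(2u)$. So $e_i$ is reachable at cost $1+1/(2u)$.

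*Proof of Theorem 1.7(d).* Thin the snapshots so that $s\ge C_1\ell'^4$, and put $X^{(t)}=X(ts)$. Fix clocks for which Lemma A.1 holds for every $i$ on all intervals $((t-1)s,ts]$ and $(0,ts]$. Require also that every clock rings at most $2s$ times between consecutive snapshots. A union bound shows that these conditions fail with probability at most $\delta/4$.

Write $X^{(t)}=M_tX(0)+Z^{(t)}$, where the $M_t$ are matrices and $Z$ is a centered Gaussian process independent of $X(0)$. Any linear function of the start and the noise has the form $a\cdot X(0)+Z'$. Under an equilibrium start, its variance is $a^\top\Sigma a+\operatorname{Var}Z'$. Under a $\kappa$-tempered start, it is therefore likely that

$$|a\cdot X(0)+Z'|=O(\sqrt{\kappa\ell'})\cdot(\text{its equilibrium standard deviation}).\tag{11}$$

*Local relaxation.* Let $\sigma_t^2=\operatorname{Var}(Z_i^{(t)}\mid Z_{-i}^{(t)})$. Then $\sigma_t^2\le\operatorname{Var}(\theta_i\cdot Z^{(t)})\le1$. Given $X(0)$, the snapshots form a Gaussian Markov chain. By Lemma 6.2, it is $O(1)$-relaxing.

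*Residuals.* Let $U_i^{(t)}$ be the standardized residual of $Z_i^{(t)}$ given $Z_{-i}^{(t)}$. Given $X(0)$, it is a standard Gaussian function of $X^{(t)}$ that is independent of $X_{-i}^{(t)}$.

Reachability on $(0,ts]$ gives $\sigma_t^{-2}\le1+O(1/t)$. The covariance of $U_i^{(t)}$ and $R_i^{(t)}$ is $\sigma_t$, so their difference has equilibrium variance $2-2\sigma_t=O(1/t)$. By (11),

$$\|U_i-R_i\|^2=O(\kappa\ell'^2/m).$$

*Diffusivity.* Consider the displacement of coordinate $j$ across $q$ of its Glauber updates, in equilibrium. It is the sum of the values of $(\Theta x)_j$ just after these updates, minus the sum just before them. The first sum consists of the forward noises. By reversibility, the second consists of the noises of the reversed dynamics. Each sum is $\mathcal N(0,q)$, so the displacement has variance at most $4q$.

For Langevin dynamics, the variance over time $u$ is $2[\Theta^{-1}(I-e^{-u\Theta})]_{jj}\le2u$. In both cases, (11) shows that the path is $B$-diffusive with $B^2=O(\kappa s\ell')$.

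All these applications of (11) together fail with probability at most $\delta/4$. The path is regular once $m\ge C\kappa\ell'^2/\mu^2$. With $\varepsilon=\alpha/4$, this condition and $K\ge k\ell$ both hold for $m=\widetilde O(\kappa^2sd^2/\alpha^2)$. Apply Theorem 5.1, conditionally on the clocks and $X(0)$, with failure probability $\delta/2$. Then threshold as in the proof of Theorem 1.4. ∎
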